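# A SHORT CONVERGENCE ANALYSIS OF TWO-STEP INERTIAL ALGORITHMS FOR SPLIT FEASIBILITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the weak and strong convergence theorems of Wu, Li and Xu for two inertial line search algorithms. These algorithms seek a solution of a split feasibility problem that is also fixed by a strict pseudocontraction $T$. Weak convergence is obtained from one inequality for a sum of two squares. The original proofs tacitly assume that the weights in $\gamma_nI+(1-\gamma_n)T$ satisfy $\limsup\gamma_n<1$, and both theorems fail if this is simply omitted. Keeping the other hypotheses, we show that it can be relaxed to $\sum(1-\gamma_n)=\infty$ in the weak theorem, which is optimal. In the strong theorem it can be relaxed to $\beta_n=o(1-\gamma_n)$, where $\beta_n$ is the viscosity weight.

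*2020 Mathematics Subject Classification.* 47J25, 47H09, 65K10.

*Key words and phrases.* Split feasibility problem, strict pseudocontraction, inertial algorithm, line search, Lyapunov function.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C,Q\subset H$ are nonempty, closed and convex, and $A:H\to H$ is bounded and linear. The split feasibility problem of Censor and Elfving [8] asks for a point of
$$S=\{x\in C: Ax\in Q\}.$$
Put $f(x)=\frac12\|(I-P_Q)Ax\|^2$, so that $\nabla f=A^*(I-P_Q)A$. The basic method for this problem is Byrne's CQ algorithm [6],
$$x_{n+1}=P_C(x_n-\lambda\nabla f(x_n)).$$
Qu and Xiu [15] selected the step size by an Armijo search. Ceng, Ansari and Yao [7] used extragradient steps to reach a point of $S$ that is fixed by a nonexpansive mapping.

For fixed point problems, Dong, Cho and Rassias [10] studied the scheme
$$u_n=x_n+a_n(x_n-x_{n-1}),\quad w_n=x_n+b_n(x_n-x_{n-1}),\quad x_{n+1}=(1-\beta_n)u_n+\beta_nTw_n .$$
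Wu, Li and Xu [17] combined these techniques to approximate a point of $\Omega=S\cap F(T)$, where $F(T)$ is the fixed point set of a strict pseudocontraction $T$. Their main results are a weak convergence theorem [17, Theorem 3.2] and a strong one [17, Theorem 3.3].

Their proof of weak convergence follows [1, 4, 10]. The simplest version of that argument known to us is due to Maulén, Fierro and Peypouquet [12], and was extended to two inertial parameters by Cortild and Peypouquet [9]. It has four stages.

1. Monotonicity of the inertial parameters $\theta_n$ is used to show that a sequence of the form $\|x_n-p\|^2-\theta_{n-1}\|x_{n-1}-p\|^2+c_n\|x_n-x_{n-1}\|^2$ decreases.
2. Because of the negative term, a separate argument bounds this sequence from below.
3. It is deduced that $\sum\|x_n-x_{n-1}\|^2<\infty$.
4. A second order difference inequality then shows that $\|x_n-p\|$ converges.

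We replace these four stages by one inequality (Lemma 3.2) for
$$E_n(p)=\|v_n-p\|^2+\|v_n-x_n\|^2,\qquad v_n=x_{n-1}+t_n(x_n-x_{n-1}).$$
The point $v_n$ is the usual auxiliary point of accelerated gradient methods [3], and the weights $t_n$ are those of Attouch and Cabot [2]. Our contribution is to observe that this sum of two squares decreases, even for nonmonotone parameters, and that no further estimate of the inertial terms is needed. The maximal monotone operators and the lemma of Saejung and Yotkaew [16] used in [17] are also avoided.

One correction to [17] is necessary. In (3.25) there, and in item (iv) of the proof of its Theorem 3.3, the relation $\|z_n-Tz_n\|\to0$ is inferred from $(1-\gamma_n)(\gamma_n-\kappa)\|z_n-Tz_n\|^2\to0$. This uses the unstated hypothesis $\limsup\gamma_n<1$, and the two statements as printed admit counterexamples. We prove both theorems under this hypothesis, and also under weaker ones.

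Section 2 collects elementary facts, and Section 3 contains the complete proofs of the two theorems. Section 4, on which those proofs do not depend, gives the counterexamples and two extensions. Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A nonempty closed convex set $K\subset H$ is weakly closed, $P_K$ and $I-P_K$ are nonexpansive, and
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(x\in H,\ y\in K).\tag{2.1}$$

From now on $T:C\to H$ is $\kappa$-strictly pseudocontractive, with $0\le\kappa<1$. Writing $B=I-T$, this means that $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Bx-By\|^2$. Expanding the left side gives the equivalent form [5]
$$(1-\kappa)\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle\qquad(x,y\in C).\tag{2.2}$$
The next lemma is well known.

**Lemma 2.1.** *The set $F(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup x$ and $Bz_n\to0$, then $x\in F(T)$.*

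*Proof.* By (2.2), $F(T)$ consists of those $p\in C$ for which $(1-\kappa)\|Bx\|^2\le2\langle Bx,x-p\rangle$ for all $x\in C$ (for the converse inclusion take $x=p$). These conditions are closed and convex in $p$. For the second claim, apply (2.2) to $z_n$ and $x$. In the limit, $(1-\kappa)\|Bx\|^2\le0$. ∎

## 3. Algorithms and convergence analysis

Fix $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\frac13)$. As in [17], we always assume that
$$\Omega=S\cap F(T)\neq\emptyset,\qquad 0\le\gamma_n<1,\qquad\liminf_{n\to\infty}\gamma_n>\kappa .$$

### 3.1. Algorithm 1

Starting from $x_0,x_1\in H$, compute for $n\ge1$
$$\begin{cases}u_n=x_n+a_n(x_n-x_{n-1}),\\ w_n=x_n+b_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_n\nabla f(w_n)),\\ z_n=P_C(w_n-\lambda_n\nabla f(y_n)),\\ q_n=\gamma_nz_n+(1-\gamma_n)Tz_n,\\ x_{n+1}=(1-\beta_n)u_n+\beta_nq_n.\end{cases}\tag{3.1}$$
Here $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the resulting points satisfy
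$$\lambda_n\max\{\|\nabla f(z_n)-\nabla f(y_n)\|,\|\nabla f(y_n)-\nabla f(w_n)\|\}\le\mu(\|z_n-y_n\|+\|y_n-w_n\|).\tag{3.2}$$
The parameter conditions of [17] are the following.

**(C1)** For some $a,b\in[0,1)$, the sequences $\{a_n\}\subset[0,a]$ and $\{b_n\}\subset[0,b]$ are nondecreasing, $a_1=b_1=0$, and $b_n-a_n\le b_{n+1}-a_{n+1}\le0$.

**(C2)** The sequence $\{\beta_n\}$ is nonincreasing, and for some $\beta,\sigma,\delta>0$,
$$\delta>\frac{a\xi(1+\xi)+a\sigma}{1-a^2},\qquad\beta\le\beta_n\le\frac{\delta-aK}{\delta(1+K)},$$
where $\xi=\max\{a,b\}$ and $K=\xi(1+\xi)+a\delta+\sigma$.

The first lemma concerns only the passage from $w_n$ to $q_n$, so it serves both algorithms. It is Korpelevich's extragradient estimate [11], adapted to (3.2) as in [17]. Put $r_n=\|Bz_n\|$, $e_n=(I-P_Q)Ay_n$ and
$$D_n=(1-3\mu)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big)+2\lambda_n\|e_n\|^2+(1-\gamma_n)(\gamma_n-\kappa)r_n^2 .$$
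For large $n$, every term of $D_n$ is nonnegative.

**Lemma 3.1.** *The search (3.2) terminates, and the following statements hold.*

(i) *For $p\in S$ we have $\|z_n-p\|\le\|w_n-p\|$. For $p\in\Omega$ we have*
$$\|q_n-p\|^2\le\|w_n-p\|^2-D_n.\tag{3.3}$$

(ii) *Along any subsequence on which $D_n\to0$, we have $z_n-w_n\to0$ and $q_n-w_n\to0$, and the weak cluster points of $w_n$ lie in $S$. They lie in $\Omega$ if also $r_n\to0$ along this subsequence.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla f$. Every trial step not exceeding $\mu/L$ satisfies (3.2). Hence the search terminates and $\lambda_n\ge\min\{\gamma,\mu l/L\}$.

(i) Let $p\in S$, and drop the index $n$. By (2.1),
$$\langle\nabla f(y),p-y\rangle=\langle e,Ap-P_QAy\rangle-\|e\|^2\le-\|e\|^2,$$
and also
$$\langle w-\lambda\nabla f(y)-z,\,p-z\rangle\le0,\qquad\langle w-\lambda\nabla f(w)-y,\,z-y\rangle\le0 .$$
Adding the last two inequalities, expanding, and using (3.2), we get
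$$\begin{aligned}&\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|y-z\|^2\\&\qquad\le2\lambda\langle\nabla f(y),p-y\rangle+2\lambda\langle\nabla f(w)-\nabla f(y),z-y\rangle\\&\qquad\le-2\lambda\|e\|^2+2\mu(\|w-y\|+\|y-z\|)\|y-z\|\\&\qquad\le-2\lambda\|e\|^2+3\mu(\|w-y\|^2+\|y-z\|^2).\end{aligned}$$
This gives the first claim. If also $Bp=0$, then $q_n=z_n-(1-\gamma_n)Bz_n$ and (2.2) give
$$\|q_n-p\|^2\le\|z_n-p\|^2-(1-\gamma_n)(1-\kappa)r_n^2+(1-\gamma_n)^2r_n^2 .$$
The two estimates add up to (3.3).

(ii) Along the subsequence, $w_n-y_n$, $y_n-z_n$, $e_n$ and $\|q_n-z_n\|=(1-\gamma_n)r_n$ tend to zero. Suppose $w_n\rightharpoonup x$ along a further subsequence. Then $C\ni z_n\rightharpoonup x$ and $Q\ni Ay_n-e_n\rightharpoonup Ax$, so $x\in S$. If $r_n\to0$, Lemma 2.1 gives $x\in F(T)$. ∎

The second lemma disposes of the inertia. It involves no operator.

**Lemma 3.2.** *Let $0\le a_n\le a<1$ and*
$$0<\beta_n\le\frac{(1-a)^2}{1-a+2a^2}.\tag{3.4}$$
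*Let $x_n,w_n,q_n\in H$ satisfy $w_n=x_n+a_n(x_n-x_{n-1})$ and $x_{n+1}=w_n+\beta_n(q_n-w_n)$. Define*
$$t_n=1+a_n+a_na_{n+1}+a_na_{n+1}a_{n+2}+\cdots,\qquad s_n=\beta_nt_{n+1},$$
$$v_n=x_{n-1}+t_n(x_n-x_{n-1}),\qquad E_n(p)=\|v_n-p\|^2+\|v_n-x_n\|^2 .$$
*Then $\beta_n\le s_n\le1$, and for every $p\in H$,*
$$E_{n+1}(p)-E_n(p)\le s_n\big(\|q_n-p\|^2-\|w_n-p\|^2\big).\tag{3.5}$$
*If $\{E_n(p)\}$ is bounded and $q_n-w_n\to0$, then $v_n-x_n\to0$ and $v_n-w_n\to0$.*

*Proof.* We have $1\le t_n\le1/(1-a)$. Hence $\alpha_n:=1-1/t_{n+1}$ lies in $[0,a]$, $s_n\ge\beta_n$, and (3.4) gives
$$\frac1{s_n}-1\ge\frac{2a^2}{1-a}.\tag{3.6}$$
Since $t_n-1=a_nt_{n+1}$,
$$v_n=x_n+t_{n+1}(w_n-x_n),\qquad v_{n+1}=x_n+t_{n+1}(x_{n+1}-x_n).$$
Therefore $h_n:=v_{n+1}-v_n$ and $m_n:=v_n-x_n$ satisfy
$$h_n=s_n(q_n-w_n),\qquad v_n-w_n=\alpha_nm_n,\qquad m_{n+1}=\alpha_n(m_n+h_n).\tag{3.7}$$
Expanding the squares and using the first relation, we find
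$$\begin{aligned}\|v_{n+1}-p\|^2-\|v_n-p\|^2={}&s_n\big(\|q_n-p\|^2-\|w_n-p\|^2\big)\\&-\Big(\frac1{s_n}-1\Big)\|h_n\|^2+2\langle h_n,v_n-w_n\rangle .\end{aligned}\tag{3.8}$$
With $X=\|m_n\|$ and $Y=\|h_n\|$, the other two relations give
$$\begin{aligned}2\langle h_n,v_n-w_n\rangle+\|m_{n+1}\|^2-\|m_n\|^2&\le2aXY+a^2(X+Y)^2-X^2\\&=\frac{2a^2}{1-a}Y^2-\frac{1+a}{1-a}\big((1-a)X-aY\big)^2 .\end{aligned}$$
Together with (3.8) and (3.6), this proves (3.5).

Under the final assumptions, $\{m_n\}$ is bounded and $h_n\to0$. By (3.7), $\limsup\|m_n\|\le a\limsup\|m_n\|$. Thus $m_n\to0$, and so $v_n-w_n\to0$. ∎

**Theorem 3.3.** *Suppose that* (C1) *and* (C2) *hold and that $\limsup\gamma_n<1$. Then the iterates $x_n$ of Algorithm 1 converge weakly to a point of $\Omega$.*

*Proof.* We first check that Lemma 3.2 applies. Condition (C1) gives $0=b_1-a_1\le b_n-a_n\le0$, so $a_n=b_n$ and $u_n=w_n$. By (C2) and the Cauchy–Schwarz inequality,
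$$1-\beta_n\ge\Big(\beta_n+\frac a\delta\Big)K>\Big(\beta_n+\frac a\delta\Big)\big(a(1+a)+a\delta\big)\ge\Big(\sqrt{\beta_na(1+a)}+a\Big)^2 .$$
As $\sqrt{1-\beta_n}-a\le(1-a)\sqrt{1-\beta_n}$, it follows that
$$\beta_na(1+a)<(1-\beta_n)(1-a)^2,\tag{3.9}$$
which is (3.4) with strict inequality.

For $p\in\Omega$ and large $n$, (3.3) and (3.5) give
$$0\le E_{n+1}(p)\le E_n(p)-\beta D_n .$$
Hence $E_n(p)$ converges, $\{v_n\}$ is bounded, and $\sum D_n<\infty$. By Lemmas 3.1(ii) and 3.2, each of $x_n,w_n,z_n,q_n$ differs from $v_n$ by a null sequence. These sequences therefore share their weak cluster points.

Following Opial [14], we note that at most one of these points lies in $\Omega$. Indeed, if $p$ and $p'$ both do, then
$$E_n(p')-E_n(p)=\|p-p'\|^2+2\langle v_n-p,\,p-p'\rangle\tag{3.10}$$
converges and has both $\|p-p'\|^2$ and $-\|p-p'\|^2$ as subsequential limits. So $p=p'$.

Finally, $D_n\to0$ and $\limsup\gamma_n<1$ give $r_n\to0$. By Lemma 3.1(ii), every weak cluster point lies in $\Omega$. The bounded sequence $\{x_n\}$ thus has exactly one, and converges weakly to it. ∎

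**Remark 3.4.** When $a_n=b_n$, the proof needs only $a_n\in[0,a]$, $\inf\beta_n>0$ and (3.4) in place of (C1) and (C2). The threshold in (3.4) is that of [12, (18)], where the inequality is strict and the inertial parameters are nondecreasing.

### 3.2. Algorithm 2

Let $\varphi:H\to H$ be a contraction with constant $\tau\in[0,1)$. Algorithm 2 is (3.1)–(3.2) with the last line of (3.1) replaced by the viscosity step [13]
$$x_{n+1}=\beta_n\varphi(u_n)+(1-\beta_n)q_n .$$
The parameters $a_n,b_n\ge0$ are chosen so that $a_n\|x_n-x_{n-1}\|\le\epsilon_n$ and $b_n\|x_n-x_{n-1}\|\le\eta_n$. Of the remaining requirements in [17], we need only these.

**(C3)** $\epsilon_n/\beta_n\to0$ and $\eta_n/\beta_n\to0$.

**(C4)** $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

The set $\Omega$ is closed and convex by Lemma 2.1, so the contraction $P_\Omega\varphi$ has a unique fixed point.

**Theorem 3.5.** *Suppose that* (C3) *and* (C4) *hold and that $\beta_n/(1-\gamma_n)\to0$, which is automatic if $\limsup\gamma_n<1$. Then the iterates $x_n$ of Algorithm 2 converge strongly to the point $p=P_\Omega\varphi(p)$.*

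*Proof.* Put $c_n=(1-\tau)\beta_n$. By (C3), $\|u_n-x_n\|$ and $\|w_n-x_n\|$ are $o(\beta_n)$. By (3.3), for some constant $M$ and all large $n$,
$$\|x_{n+1}-p\|\le\beta_n\tau\|u_n-p\|+\beta_n\|\varphi(p)-p\|+(1-\beta_n)\|w_n-p\|\le(1-c_n)\|x_n-p\|+c_nM .$$
Hence $x_n,u_n,w_n,q_n$ are bounded, and $x_{n+1}-q_n=\beta_n(\varphi(u_n)-q_n)\to0$.

Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\beta_n(\varphi(p)-p)$, then convexity and (3.3). This gives
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\beta_n\tau\|u_n-p\|^2+(1-\beta_n)\|q_n-p\|^2+2\beta_n\langle\varphi(p)-p,x_{n+1}-p\rangle\\&\le(1-c_n)\|x_n-p\|^2+\beta_nR_n+o(\beta_n),\end{aligned}$$
where
$$R_n=2\langle\varphi(p)-p,x_{n+1}-p\rangle-(1-\beta_n)D_n/\beta_n .$$

We claim that $\limsup R_n\le0$. Otherwise there is a subsequence along which $R_n\ge\varepsilon>0$ and $w_n\rightharpoonup x$. Along it $D_n=O(\beta_n)$, so $D_n\to0$ and $r_n^2=O(\beta_n/(1-\gamma_n))\to0$. Lemma 3.1(ii) gives $x\in\Omega$ and $x_{n+1}\rightharpoonup x$. Then $\varepsilon\le2\langle\varphi(p)-p,x-p\rangle$, contrary to (2.1).

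Consequently, for each $\varepsilon>0$ and all large $n$,
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-c_n)\big(\|x_n-p\|^2-\varepsilon\big).$$
Since $\sum c_n=\infty$, iteration gives $\limsup\|x_n-p\|^2\le\varepsilon$. ∎

The last step is the usual proof of Xu's lemma [18]. Keeping $D_n/\beta_n$ inside $R_n$ is not a new device either. We recall it from work of Yao and coauthors on self-adaptive methods, such as [19].

## 4. Examples and complements

We first determine exactly what the weak convergence theorem requires of $\gamma_n$. The standing assumptions of Section 3 remain in force.

**Theorem 4.1.** *Suppose that* (C1) *and* (C2) *hold.*

(i) *If $\sum(1-\gamma_n)=\infty$, the iterates of Algorithm 1 converge weakly to a point of $\Omega$.*

(ii) *If $\sum(1-\gamma_n)<\infty$, there are a problem in $H=\mathbb R$ and starting points for which they do not.*

*Proof.* (i) All of the proof of Theorem 3.3 except its last paragraph remains valid. In particular $\sum(1-\gamma_n)r_n^2<\infty$, so $\liminf r_n=0$. By Lemma 3.1(ii), all weak cluster points of $\{v_n\}$ lie in $S$, and exactly one of them, say $p$, lies in $\Omega$. Moreover, $v_n\rightharpoonup p$ along every subsequence on which $r_n\to0$.

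Let $E_*=\lim E_n(p)$, and suppose that $p'\ne p$ is another weak cluster point. By (3.10), $E_n(p')\to E_*+\|p-p'\|^2$ along every subsequence on which $r_n\to0$. Hence $r_n$ is bounded away from zero for large $n$ in the set $J=\{n:E_n(p')<E_*\}$. It follows that $\sum_{n\in J}(1-\gamma_n)r_n<\infty$.

Since $\|z_n-p'\|\le\|w_n-p'\|$ and $\|q_n-z_n\|=(1-\gamma_n)r_n$, boundedness and (3.5) give
$$E_{n+1}(p')\le E_n(p')+M(1-\gamma_n)r_n$$
for some constant $M$. The nonnegative sequence $\min\{E_n(p'),E_*\}$ can increase only at indices in $J$. Its increases are therefore summable, and it converges. But by (3.10) it has the two subsequential limits $E_*$ and $E_*-\|p-p'\|^2$, a contradiction.

(ii) Take $C=Q=\mathbb R$, $A=I$ and $T=I-P_{[-1,1]}$. Then $T$ is nonexpansive, $\Omega=\{0\}$ and $z_n=w_n$. By (3.7),
$$|v_{n+1}-v_n|\le|q_n-w_n|\le1-\gamma_n .$$
Start from $x_0=x_1=1+\sum(1-\gamma_n)$. Then $v_1=x_1$, so $v_n\ge1$ for all $n$. Since $x_{n+1}=\alpha_nx_n+(1-\alpha_n)v_{n+1}$, we also have $x_n\ge1$ for all $n$. ∎

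Case (ii) occurs under the printed hypotheses of [17, Theorem 3.2]. For instance, take $a=b=\kappa=0$, $\delta=\sigma=1$, $\beta_n=\frac12$ and $\gamma_n=1-2^{-n}$.

**Example 4.2.** In Algorithm 2 take $H=C=Q=\mathbb R$, $A=I$, $T=0$, $\kappa=0$, $\varphi\equiv2$ and
$$\beta_n=\frac1{n+2},\qquad\gamma_n=\frac n{n+1},\qquad\epsilon_n=\eta_n=\frac1{n^2}.$$
Since $2\beta_n+(1-\beta_n)\gamma_n=1$, the choice $x_0=x_1=1$ gives $x_n=1$ for all $n$, although $\Omega=\{0\}$. Thus [17, Theorem 3.3] also needs an additional hypothesis. The example further shows that boundedness of $\beta_n/(1-\gamma_n)$ would not suffice in Theorem 3.5.

Condition (C1) forces the two inertial steps to coincide, which was presumably not intended. Our method does not depend on this coincidence.

**Proposition 4.3.** *Theorems 3.3 and 4.1(i) remain true if the requirement $a_1=b_1=0$ is deleted from* (C1)*, so that $b_n<a_n$ is allowed.*

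*Proof.* It suffices to recover the conclusions of Lemma 3.2 that those proofs use. Put $d_n=x_n-x_{n-1}$ and $\theta_n=(1-\beta_n)a_n+\beta_nb_n\in[b_n,a]$. Define $t_n,s_n,v_n,h_n$ as before, with $\theta_n$ in place of $a_n$. Then
$$h_n=s_n(q_n-w_n),\qquad d_{n+1}=\theta_nd_n+h_n/t_{n+1},\qquad v_n-w_n=\rho_nd_n,$$
where $\rho_n=\theta_nt_{n+1}-b_n\ge0$. In particular (3.8) still holds.

The sequences $a_n,b_n,\beta_n$ are monotone, so they converge, and hence so do $\theta_n,t_n,s_n,\rho_n$. Mark the limits by a star. Then $t_*=1/(1-\theta_*)$, and expansion gives
$$\beta_*(1-\theta_*)\Big(\frac1{s_*}-1-2\rho_*\Big)=(1-\beta_*)(1-a_*)^2-\beta_*a_*(1+a_*)+\beta_*^2(a_*-b_*)(1+a_*+b_*).$$
The right side, which also appears in [9, Section 3.1], is positive by (3.9), because $\beta_*\le\beta_1$ and $b_*\le a_*\le a$. Choose $\rho>\rho_*$ with $1/s_*>1+2\rho$, and redefine
$$E_n(p)=\|v_n-p\|^2+\rho t_*\|d_n\|^2 .$$
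Combine (3.8) with
$$2\langle h_n,d_n\rangle\le\|h_n\|^2+\|d_n\|^2,\qquad\|d_{n+1}\|^2\le\theta_n\|d_n\|^2+\frac{\|h_n\|^2}{(1-\theta_n)t_{n+1}^2}.$$
We obtain (3.5) with additional multiples of $\|d_n\|^2$ and $\|h_n\|^2$ on the right. Their coefficients tend to $\rho_*-\rho<0$ and $1-1/s_*+\rho_*+\rho<0$, respectively. So (3.5) holds for large $n$, with $\beta\le s_n\le1/(1-a)$.

If $\{E_n(p)\}$ is bounded and $q_n-w_n\to0$, then $\limsup\|d_n\|\le a\limsup\|d_n\|<\infty$. Hence $d_n$, $v_n-x_n$ and $v_n-w_n$ tend to zero. The remainder of both proofs is unchanged. ∎

## 5. Conclusion

Once the missing condition on $\gamma_n$ is supplied, the weak convergence theorem of [17] follows from the extragradient estimate (3.3) and the energy inequality (3.5). The strong convergence theorem needs only the first of these. Under (C1), (C2) and the standing assumptions, Algorithm 1 converges weakly to a solution for all problems and starting points exactly when $\sum(1-\gamma_n)=\infty$.
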